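# Hamiltonian Deep Neural Networks Guarantee Gradients of Order 1/N in the Mean, and in No Lower Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian deep neural networks (H-DNNs) have backward sensitivity matrices of norm at least one. This controls the most amplified direction, whereas training backpropagates the direction selected by the loss. We determine how far the guarantee extends to a prescribed direction when the activation and the weight matrices are bounded. For every choice of weights, the gradient norm of an $N$-layer H-DNN, averaged over a ball of inputs, is at least of order $1/N$. This order is attained, and for the maximum over the ball we find the exact asymptotic constant. If the interconnection matrix may change across layers, the sharp order drops to $N^{-(n-1)}$, where $n$ is the width. Finally, no polynomial bound holds for any moment of order below one: there are tanh H-DNNs whose gradient is stretched-exponentially small on all but a stretched-exponentially small fraction of the inputs.

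**Index Terms.** Deep neural networks, Hamiltonian systems, vanishing gradients, symplectic maps.

## I. Introduction

A deep network is hard to train when the gradient of the loss decays on its way back to the first layers. One remedy is to use layers that preserve a geometric structure [2], [3]. Galimberti, Furieri, Xu and Ferrari-Trecate [1] introduced H-DNNs and proved that their Backward Sensitivity Matrices (BSMs) are symplectic, and hence have norm at least one at any depth. Later work on Hamiltonian and symplectic networks relies on the same guarantee [4]–[6].

This inequality, however, concerns only the largest singular value, and it holds for every matrix of determinant one. A symplectic BSM can still contract the loss gradient. Other analyses give small-step expansions for a particular architecture [7], treat random weights [8], or bound gradients from above [9]. For H-DNNs with arbitrary bounded weights, the only lower bound in a prescribed direction that we know of is the layer-by-layer estimate $e^{-O(N)}$.

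Symplectic geometry suggests what to expect. By Gromov's non-squeezing theorem [10], a symplectic map cannot compress one coordinate on a whole ball without stretching the conjugate coordinate. By a theorem of Katok [11], quantified in terms of Lipschitz constants in [12], the obstruction disappears once a small volume is discarded. These results do not address moments of gradients, nor the number of layers needed to realize a map.

### A. Contributions

Our contribution is threefold.

First, we replace the exponential estimate by a bound of order $1/N$ on the mean gradient. It holds in every direction and for all admissible weights, and we construct networks that attain it.

Second, we quantify what symplecticity adds to volume preservation. Layer-dependent interconnection matrices, as in [4], leave the BSM norm at least one, but change the sharp order to $N^{-(n-1)}$.

Third, we show that the first moment is the exact threshold. Every lower moment can be as small as $\exp(-N^\gamma)$, for an absolute constant $\gamma>0$ and any data distribution on a ball.

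Section II defines the models. Sections III and IV give the continuous-time and discrete-time results, and Section V concludes. The constructions are in the Appendix.

### B. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B_r$ for the closed ball of radius $r$ about the origin. The Jacobian of $\Phi$ is $D\Phi$, and $\operatorname{avg}_B$ is the average over $B$. The vector of ones is $1_d$, the $i$-th unit vector is $e_i$, and $p^{(i)}$ is the $i$-th entry of $p$.

## II. Hamiltonian Deep Neural Networks

### A. Architectures

The continuous-time H-DNN of [1] is

$$\dot y=J(t)K(t)^\top\sigma(K(t)y+b(t)),\qquad y\in\mathbb R^n,\quad 0\le t\le T, \tag{1}$$

with $J(t)$ skew-symmetric and piecewise continuous weights. Its forward Euler discretization with step $h$ is the H₁-DNN. For $n=2d$ and $y=(p,q)$, the semi-implicit Euler method gives the H₂-DNN

$$\begin{aligned}
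p_{j+1}&=p_j-hX_j^\top K_{q,j}^\top\sigma(K_{q,j}q_j+b_{q,j}),\\
q_{j+1}&=q_j+hX_jK_{p,j}^\top\sigma(K_{p,j}p_{j+1}+b_{p,j}),
\end{aligned}\qquad
J_j=\begin{bmatrix}0&-X_j^\top\\X_j&0\end{bmatrix}, \tag{2}$$

for $j=0,\dots,N-1$. The guarantee of [1] assumes that $J$ is constant, and the standard choice is $X_j=I$.

Throughout, $\sigma$ is $C^1$ and non-decreasing, $|\sigma|\le1$, and $\sigma'$ is bounded. All matrices $K$ have norm at most $\kappa$, and all matrices $J$ have norm at most one. Biases are unrestricted.

### B. Vanishing gradients

For a loss $\mathcal L(y_N)$, let $\delta_j=\partial\mathcal L/\partial y_j$, regarded as a function of $y_j$. The gradients with respect to the parameters of earlier layers are linear in $\delta_j$. If $\Phi$ maps $y_j$ to $y_N$, then $\delta_j=D\Phi^\top\delta_N$, and $D\Phi^\top$ is the BSM. For constant $J$, both (1) and (2) satisfy [1, Lemmas 2 and 4]

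$$D\Phi\,J\,D\Phi^\top=J. \tag{3}$$

To measure the worst case, take $\sigma=\tanh$ and $\mathcal L=p_N^{(1)}$, and set

$$G_s(N)=\inf\big(\operatorname{avg}_{B_r}\|\delta_0\|^s\big)^{1/s},$$

with the maximum over $B_r$ when $s=\infty$. The infimum is over all $N$-layer networks (2) with $X_j=I$. Let $G_s^{\rm var}(N)$ be the same infimum with the $X_j$ free. For fixed $n,h,\kappa,r$ and $N\to\infty$, we prove the following.

| | $0<s<1$ | $1\le s\le\infty$ |
|---|---|---|
| $G_s(N)$ | $\le\exp(-N^\gamma)$ | $\Theta(N^{-1})$ |
| $G_s^{\rm var}(N)$ | $\le\exp(-N^\gamma)$ | $\Theta(N^{-(n-1)})$ |

## III. Continuous-Time Analysis

A bounded activation limits how far the features can move. We first combine this fact with (3), and then with volume preservation alone.

### A. Constant interconnection matrix

**Lemma 1.** Let $\Phi$ be a $C^1$ diffeomorphism of $\mathbb R^n$ with bounded Jacobian, satisfying (3) and $\|\Phi(x)-x\|\le R$. Let $\mathcal L$ be $C^1$ with bounded gradient. Put $\delta_{\rm out}=(\nabla\mathcal L)\circ\Phi$ and $\delta_{\rm in}=\nabla(\mathcal L\circ\Phi)$.

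*i)* For every probability density $\rho\in W^{1,1}(\mathbb R^n)$,

$$\Big\|\int\rho\,J\delta_{\rm out}\Big\|\le\int\big(\rho+R\|\nabla\rho\|\big)\|\delta_{\rm in}\|. \tag{4}$$

*ii)* Let $\mathcal L(y)=c^\top y$ with $Jc\ne0$, and let $R_c\le R$ bound the magnitude of the component of $\Phi(x)-x$ along $Jc$. On every closed ball $B$ of radius $r$,

$$\operatorname{avg}_B\|\delta_{\rm in}\|\ge\frac{r\|Jc\|}{(n+1)(r+R)},\qquad
\max_B\|\delta_{\rm in}\|\ge\frac{r\|Jc\|}{r+R_c}. \tag{5}$$

*Proof.* *i)* Write $\Phi(x)=x+u(x)$. By (3),

$$J\delta_{\rm out}=D\Phi\,J\delta_{\rm in}=J\delta_{\rm in}+Du\,J\delta_{\rm in}. \tag{6}$$

Since $\delta_{\rm in}$ is a bounded gradient and $J$ is skew-symmetric, $\int\nabla\varphi^\top J\delta_{\rm in}=0$ for all $\varphi\in C_c^\infty$. By density, this holds for all $\varphi\in W^{1,1}$. Taking $\varphi=\rho u^{(i)}$ for each $i$ gives

$$\int\rho\,J\delta_{\rm out}=\int\rho\,J\delta_{\rm in}-\int u\,(\nabla\rho^\top J\delta_{\rm in}),$$

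which implies (4).

*ii)* Let $y$ be the center of $B$. For the first bound, take $\rho$ proportional to $(r-\|x-y\|)_+$, whose integral is $r|B|/(n+1)$.

For the second, consider the curve $x(t)=\Phi^{-1}(\Phi(y)+tJc)$. By (6), $\dot x=J\delta_{\rm in}(x)$. Since $\Phi(B)$ is bounded, the curve has first hitting times $t_-<0<t_+$ of $\partial B$. Projecting $\Phi(x(t_+))-\Phi(x(t_-))$ on $Jc$ gives

$$(t_+-t_-)\|Jc\|\le2r+2R_c.$$

Between these times the curve has length at least $2r$. Its speed is therefore at least $r\|Jc\|/(r+R_c)$ somewhere in $B$. ∎

The integration by parts follows the pattern of the Cramér–Rao inequality. For the canonical $J$, the bound on the maximum also follows from [10], with the loss of a factor $\pi/4$.

### B. Time-varying interconnection matrix

**Lemma 2.** Let $\Phi$ be $C^1$ and injective, with $|\det D\Phi|\ge1$ and $\|\Phi(x)-x\|\le R$. There is $c_n>0$, depending only on $n$, such that for every unit vector $c$ and every ball $B$ of radius $r$,

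$$\operatorname{avg}_B\|D\Phi^\top c\|\ge c_n\Big(\frac r{r+R}\Big)^{n-1}. \tag{7}$$

*Proof.* Let $f=c^\top\Phi$ and $\bar f=\operatorname{avg}_Bf$. The set $\{x\in B:|f-\bar f|\le a\}$ is mapped into a slab of width $2a$ within a ball of radius $r+R$. Its volume is therefore at most $C_na(r+R)^{n-1}$. This is $|B|/2$ for $a=|B|/(2C_n(r+R)^{n-1})$, so $\operatorname{avg}_B|f-\bar f|\ge a/2$. The Poincaré inequality $\operatorname{avg}_B|f-\bar f|\le C_n'r\operatorname{avg}_B\|\nabla f\|$ gives (7). ∎

**Theorem 1.** The flow of (1) from time $t$ to time $T$ satisfies (7) with $R=(T-t)\kappa\sqrt n$. If $J$ is constant, it also satisfies (4) and (5).

*Proof.* The vector field has norm at most $\kappa\sqrt n$ and a bounded Jacobian. Its divergence is the trace of a skew-symmetric matrix times a symmetric one, and so vanishes. Apply Lemmas 1 and 2. ∎

## IV. Discrete-Time Analysis

### A. Non-vanishing mean gradients

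**Theorem 2.** Let $R=(N-j)h\kappa\sqrt n$. For every H₁-DNN and H₂-DNN, the map $y_j\mapsto y_N$ satisfies (7). For an H₂-DNN with constant $X$, it also satisfies (4) and (5). If $c=e_1$, one can take $R_c=(N-j)h\kappa\sqrt d$.

*Proof.* Each layer moves $y$ by at most $h\kappa\sqrt n$. In (2), it moves each of $p$ and $q$ by at most $h\kappa\sqrt d$. The two updates in (2) are shears, hence volume-preserving diffeomorphisms.

An H₁ layer has Jacobian $I+hJ_jM$ with $M\succeq0$, and

$$\det(I+hJ_jM)=\det(I+hM^{1/2}J_jM^{1/2})\ge1.$$

The average of this Jacobian along a segment has the same form, so the layer is injective. Lemmas 1 and 2 now apply. ∎

In classification, (4) says that the gradient can be very small in mean square only if the class is already fitted or the output layer is degenerate.

**Corollary 1.** Let $X$ be constant and orthogonal. Consider a softmax output layer with weight vectors $v_i$ and probabilities $\pi_i$, and the loss $-\log\pi_1$. Let $\omega$ be the distance from $v_1$ to the convex hull of the other $v_i$. If $y_j$ has a density $\rho\in W^{1,1}$ with Fisher information $\mathcal I=\int\|\nabla\rho\|^2/\rho<\infty$, then

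$$\big(\mathbb E\|\delta_j\|^2\big)^{1/2}\ge\frac{\omega\,\mathbb E[1-\pi_1]}{1+(N-j)h\kappa\sqrt{n\mathcal I}}.$$

*Proof.* We have $\delta_N=\sum_{i\ne1}\pi_i(v_i-v_1)$, so $\|\mathbb E\delta_N\|\ge\omega\,\mathbb E[1-\pi_1]$. Apply the Cauchy–Schwarz inequality to (4). ∎

The hypothesis holds for arbitrary data, with $\mathcal I\le n/\varepsilon^2$, if independent Gaussian noise of covariance $\varepsilon^2I$ is added at layer $j$. These bounds concern per-sample gradients, which may still cancel within a batch.

### B. Optimality of the exponents

**Theorem 3.** Fix $n=2d$ and $h,\kappa,r>0$. As $N\to\infty$,

$$G_\infty(N)=\frac{(1+o(1))\,r}{Nh\kappa\sqrt d},\qquad
G_\infty^{\rm var}(N)\le\left(\frac{(n-1+o(1))\,r}{Nh\kappa\sqrt d}\right)^{n-1}.$$

Consequently, $G_s(N)=\Theta(N^{-1})$ and $G_s^{\rm var}(N)=\Theta(N^{-(n-1)})$ for $1\le s\le\infty$.

The proof is in Appendix B. The second construction uses only permutation matrices $X_j$. Thus, keeping $J$ constant is what makes the exponent independent of the width.

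### C. Vanishing gradients below the first moment

One might hope that a mean of order $1/N$ forces a polynomially large gradient on a polynomially large fraction of the inputs. Our last result shows that it does not.

**Theorem 4.** There is an absolute constant $\gamma>0$ with the following property. Fix $n=2d$, $h,\kappa,r>0$ and $0<s<1$, and let $N$ be sufficiently large. For every probability measure $\mu$ on $B_r$, there is an $N$-layer tanh H₂-DNN with $X_j=I$ such that, for $\mathcal L=p_N^{(1)}$,

$$\Big(\int\|\delta_0\|^s\,d\mu\Big)^{1/s}\le\exp(-N^\gamma).$$

The proof, in Appendix C, emulates the classical baker's map. Each cut is made exponentially sharp by separating its two sides along a saddle and then undoing the saddle dynamics. A bound on algebraic complexity controls the gradient inside the cuts.

Taking $s=1/2$ and applying Markov's inequality gives

$$\mu\big\{\|\delta_0\|>e^{-N^\gamma/2}\big\}\le e^{-N^\gamma/4}.$$

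In particular, for any training set in $B_r$ with fewer than $e^{N^\gamma/4}$ points, some network has $\|\delta_0\|\le e^{-N^\gamma/2}$ at every point of the set. All its BSMs nevertheless have norm at least one.

Every layer in our constructions updates only $p$ or only $q$. It is therefore also an H₁ layer and an exact time-$h$ flow of (1). Hence the exponents in Theorem 1 are optimal, and Theorem 4 holds for these two models as well.

## V. Conclusion

With a bounded activation, a constant symplectic structure guarantees gradients of order $1/N$ in the mean, while volume preservation guarantees only order $N^{-(n-1)}$. Both orders are attained, and neither extends below the first moment. Our examples are worst-case weights, and we do not claim that training reaches them. The best value of $\gamma$ and the sharp exponent for H₁-DNNs with constant $J$ remain open.

## Appendix: Proofs

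### A. Realizing shears

Rescale all features by $\kappa/\sqrt d$, which leaves Jacobians unchanged. Put $\tau=h\kappa^2$ and $\bar r=\kappa r/\sqrt d$. Define the planar shears

$$U_\phi(p,q)=(p-\phi(q),q),\qquad V_\phi(p,q)=(p,q+\phi(p)),$$

and write $U_a,V_a$ when $\phi(x)=ax$.

In (2), set one weight matrix to zero. Set the other to $(k\kappa/\sqrt d)1_de_l^\top$, with bias $b1_d$. The layer then applies $U_\phi$ or $V_\phi$ to one pair of coordinates, where

$$\phi(x)=\tau k\tanh(kx+b),\qquad 0\le k\le1. \tag{8}$$

With $X_j=I$ we can act on $(p^{(1)},q^{(1)})$. With a permutation matrix $X_j$ we can act on any pair $(p^{(i)},q^{(l)})$. Consecutive shears of the same type add their functions, and $k=0$ gives an identity layer.

Two maps are *$\varepsilon$-close* on a set if their values and their Jacobians differ there by at most $\varepsilon$.

**Lemma 3.** Let $x_i=T_i(x_{i-1})$ for $i=1,\dots,\ell$, where each $DT_i$ is bounded by $A\ge2$ and is $A$-Lipschitz. Suppose that $\tilde T_i$ is $\varepsilon$-close to $T_i$ on the unit ball about $x_{i-1}$, with $\varepsilon(2A)^{2\ell}\le1$. Then the two compositions are $\varepsilon(2A)^{2\ell}$-close at $x_0$.

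*Proof.* By induction, the orbits differ by at most $\varepsilon(A^i-1)\le1$ after $i$ maps. Corresponding Jacobian factors thus differ by at most $\varepsilon A^\ell$ and have norm at most $2A$. Their products differ by at most $\ell\varepsilon A^\ell(2A)^{\ell-1}$. ∎

The amplitude in (8) is tied to the slope, so we encode functions in the density of the biases. The next proof is the standard analysis of the trapezoidal rule [13], after a change of variable.

**Lemma 4.** Let $g$ be entire and real on $\mathbb R$. Suppose that $\operatorname{Re}g\ge\lambda\ge1$ and $|g|\le\Gamma$ on the strip $|\operatorname{Im}z|\le1$. Put $\Theta(z)=\int_0^zg$, and define real numbers $b_j$ by $\Theta(b_j)=j$, for $j\in\mathbb Z$. Then

$$S(x)=\sum_{|b_j|\le L+\lambda}\tanh(x-b_j)$$

has at most $2\Gamma(L+\lambda)+1$ terms. On $[-L,L]$ it satisfies $|S'-\operatorname{sech}^2*g|\le C\Gamma e^{-\lambda}$, with $C$ absolute.

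*Proof.* The $b_j$ are at least $1/\Gamma$ apart. This gives the count, and shows that the omitted terms of $\sum_j\operatorname{sech}^2(x-b_j)$ total $O(\Gamma e^{-2\lambda})$. Poisson summation for $u\mapsto\operatorname{sech}^2(x-\Theta^{-1}(u))$ gives

$$\sum_{j\in\mathbb Z}\operatorname{sech}^2(x-b_j)=\sum_{l\in\mathbb Z}\int\operatorname{sech}^2(x-b)\,g(b)\,e^{2\pi\mathrm il\Theta(b)}\,db.$$

The term $l=0$ is the convolution. For $l\ne0$, shift the contour to $\operatorname{Im}b=\operatorname{sign}l$. No pole is crossed, because $1<\pi/2$. On the new contour $l\operatorname{Im}\Theta\ge|l|\lambda$, so the term is $O(\Gamma e^{-2\pi|l|\lambda})$. ∎

For a slope $a>0$, take the constant $g=\Gamma=\max(\lambda,a/(2\tau))$ and $k=\sqrt{a/(2\tau\Gamma)}\le1$. Apply Lemma 4 with $kL$ in place of $L$. The function $\tau kS(kx)$ vanishes at zero and has derivative $a(1+O(e^{-\lambda}))$ on $[-L,L]$. Hence, for $L\ge1$, each of $U_a$ and $V_a$ is $O(aLe^{-\lambda})$-close, for arguments in $[-L,L]$, to a network of depth at most

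$$\frac{a(L+\lambda)}\tau+L\sqrt{\frac{2a\lambda}\tau}+2\lambda^2+1. \tag{9}$$

### B. Proof of Theorem 3

The lower bounds follow from Theorem 2 and the monotonicity of power means. For the upper bounds, let $a$ be large and $\nu=a/(a^2-1)$. Direct multiplication gives

$$U_\nu V_aU_a(p,q)=\Big(-\frac p{a^2-1},\ ap+(1-a^2)q\Big). \tag{10}$$

If $|p|,|q|\le\bar r$, the arguments of the three shears are bounded, in order of application, by $\bar r$, $\bar r(a+1)$ and $\bar r(a^2+a)$. Add one to these bounds and use (9) with $\lambda=\sqrt a$. The total depth is at most

$$\bar ra^2/\tau+O(a^{7/4}),$$

and by Lemma 3 the Jacobian error is $a^{O(1)}e^{-\sqrt a}$.

We can therefore take $a^2=(1-o(1))N\tau/\bar r$ and pad with identity layers. Since $\bar r/\tau=r/(h\kappa\sqrt d)$, (10) gives the claimed value of $G_\infty$.

For varying $X_j$, note that $V_\nu U_aV_a$ likewise replaces $q$ by $-q/(a^2-1)$, at the same cost. Perform the following operations.

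1. Apply $V_\nu U_aV_a$ to $(p^{(i)},q^{(1)})$ for $i=2,\dots,d$.
2. Apply $U_1V_1U_1$, which is $(p,q)\mapsto(-q,p)$, to $(p^{(1)},q^{(1)})$.
3. Apply (10) to $(p^{(1)},q^{(i)})$ for $i=1,\dots,d$.

Both coordinates entering each operation are bounded by $\bar r$. The final value of $p^{(1)}$ is $\pm q_0^{(1)}/(a^2-1)^{n-1}$. The depth is at most $(n-1)\bar ra^2/\tau+O(a^{7/4})$, and the error is again $a^{O(1)}e^{-\sqrt a}$. Taking $a^2=(1-o(1))N\tau/((n-1)\bar r)$ completes the proof. ∎

### C. Proof of Theorem 4

We use only the coordinates $(p^{(1)},q^{(1)})$, so we work in the plane with the projection of $\mu$. Let $m$ be an integer, large in terms of $\tau,\bar r,s$, and put

$$t=7m^2,\qquad \Delta=10t,\qquad \Lambda=m^4.$$

All implied constants in exponents below are absolute.

#### 1) Gates

Let $\beta$ be the density of a sum of $\Lambda$ independent variables, each uniform on $[-\frac1{2\Lambda},\frac1{2\Lambda}]$. Define $\psi$ by $\psi(0)=0$ and $\psi'=\mathbf 1_{[-1,1]}*\beta$. Then $\psi$ is odd, non-decreasing and $C^2$, with

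$$\psi(x)=x\quad(|x|\le\tfrac12),\qquad \psi(x)=\operatorname{sign}x\quad(|x|\ge\tfrac32).$$

It has $O(\Lambda)$ polynomial pieces, each of degree at most $\Lambda+1$. Moreover, $|\psi'|\le1$, $|\psi''|\le\Lambda$, and

$$|\widehat{\psi'}(\xi)|\le2\min\{1,(2\Lambda/|\xi|)^\Lambda\}.$$

A *gate* is either a translation of length at most two, or a shear $U_\phi$ or $V_\phi$ with

$$\phi(x)=\alpha\,\psi((x-x_0)/L),\qquad |\alpha|\le\Lambda,\quad L\ge1.$$

**Lemma 5.** Every gate is $e^{-\Lambda}$-close on $[-\Lambda^3,\Lambda^3]^2$ to a network of depth $\Lambda^{O(1)}$.

*Proof.* Call a map *simulable* if, on every centered square whose side is a fixed power of $\Lambda$, it is $\Lambda^{O(1)}e^{-2\Lambda}$-close to a network of depth $\Lambda^{O(1)}$. For all maps below, the value at zero and the first two derivatives are bounded by $\Lambda^{O(1)}$. By Lemma 3, composing a fixed number of them preserves simulability.

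Let $a>0$ with $a,1/a\le\Lambda^{O(1)}$. By (9) with $\lambda=2\Lambda$, the shears $U_a$ and $V_a$ are simulable. So are their inverses, because $(U_aV_{1/a})^6=I$. So is

$$\operatorname{diag}(a,1/a)=U_aV_{1/a}U_a\,(U_1V_1U_1)^{-1}. \tag{11}$$

Translations of length $\Lambda^{O(1)}$ are simulable, since (8) tends to $\pm\tau k$, locally in $C^1$, as $b\to\pm\infty$.

Now let $\phi$ define a gate. Put $k_0=20\Lambda$ and $\chi(x)=\phi(x/k_0)/k_0$, so that $|\widehat{\chi'}(\xi)|\le\min\{1,(10|\xi|)^{-\Lambda}\}$. The Fourier transform of $\operatorname{sech}^2$ is $\pi\xi/\sinh(\pi\xi/2)$. Therefore

$$w(z)=\frac1{2\pi\tau}\int_{-1}^1\widehat{\chi'}(\xi)\,\frac{\sinh(\pi\xi/2)}{\pi\xi}\,e^{\mathrm i\xi z}\,d\xi$$

satisfies $\tau\operatorname{sech}^2*w=\chi'+O(10^{-\Lambda})$. This function is entire, real on $\mathbb R$, and $O(1/\tau)$ on $|\operatorname{Im}z|\le1$.

Apply Lemma 4 with $g=3\Lambda+w$, $\lambda=2\Lambda$ and $\Gamma=4\Lambda$. On the required interval, it gives a sum $\tau S$ of $\Lambda^{O(1)}$ functions (8) with

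$$\tau S'=6\tau\Lambda+\chi'+O\big((1+\tau\Lambda)e^{-2\Lambda}\big).$$

Remove the linear term with an inverse linear shear, and the constant of integration with a translation. This shows that $U_\chi$ and $V_\chi$ are simulable. Conjugation by (11), with $a=k_0^{\pm1}$, replaces $\chi(x)$ by $k_0\chi(k_0x)=\phi(x)$. ∎

#### 2) A saddle

Define the area-preserving map $F(p,q)=(p',q')$ by

$$p'=p+\psi(q),\qquad q'=q+\psi(p').$$

Consider five regions: the square $[-\frac12,\frac12]^2$ and the four corners $\{\pm p\ge\frac32,\ \pm q\ge\frac32\}$. A *run* is an orbit segment lying in one region. At every step of a run, $F$ and its Jacobian agree with those of an affine map that depends only on the region.

**Lemma 6.**

*i)* Every finite orbit segment of $F$ consists of $O(1)$ runs and $O(1)$ other steps, with absolute constants.

*ii)* There is a set $Z$ of area at most $2(t+1)4^{-m^2}$ with the following property. If $z=(p,q)\notin Z$ and $\|z\|_1\le m^2/2$, then for some $\varsigma\in\{\pm1\}$ both coordinates of $\varsigma F^t(z)$ are at least $\frac32$, and $\varsigma(p+q)\ge-1$.

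*Proof.* The closed first quadrant is forward invariant, and in it

$$\|F(z)\|_1\ge\|z\|_1+\tfrac12\min\{\|z\|_1,1\}. \tag{12}$$

In this quadrant, if one coordinate is at least $\frac12$, then both are after one step. Both are at least $\frac32$ from the third step on. Since $F$ is odd, the third quadrant behaves symmetrically.

If $p>0>q$, then either $F(p,q)$ lies in one of these two closed quadrants, or $p'>0>q'$. In the latter case,

$$(|q|,|p|)=F(|q'|,|p'|).$$

The second quadrant is symmetric. Up to reflections, every orbit segment is thus a first-quadrant segment traversed backward, followed by one traversed forward. This proves *i)*.

For *ii)*, let

$$Z=\bigcup_{i=0}^tF^{-i}\big\{\|z\|_1<2^{-m^2}\big\},$$

which satisfies the area bound. By (12), $3m^2$ steps in the first quadrant raise a norm of at least $2^{-m^2}$ above $m^2/2$. Applied backward, this shows that the orbit of $z$ enters an invariant quadrant by time $3m^2$. Applied forward, it shows that the norm exceeds one at time $6m^2$. Three more steps reach the corresponding corner, which defines $\varsigma$.

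Finally, if $p+q>1$, then $p'+q>0$, so

$$p'+q'=p+q+\psi(q)+\psi(p')\ge p+q.$$

Such an orbit has $\varsigma=1$. Likewise, $p+q<-1$ forces $\varsigma=-1$. ∎

#### 3) One stage of the baker's map

For $1\le i\le t$, put $\psi_i(x)=\psi(x-\Delta)-\psi(x-5i)+\psi(x+\Delta)$. Then $|\psi_i|\le1$ and

$$\psi_i(x)=\begin{cases}\psi(x-\Delta),&x\ge5i+\frac32,\\ \psi(x+\Delta),&x\le5i-\frac32.\end{cases} \tag{13}$$

For $0<W\le m^2/6$, the stage $T_W$ performs the following operations.

1. Set $q\leftarrow q-p$.
2. Apply $F^t$.
3. Set $p\leftarrow p+\Delta\psi(q)$, then $q\leftarrow q+\Delta\psi(p)$.
4. For $i=1,\dots,t$, set $q\leftarrow q-\psi_i(p)$, then $p\leftarrow p-\psi_i(q)$.
5. Set $q\leftarrow q+p$.
6. Set $p\leftarrow p+(W+2-\Delta)\psi(q)$, then $q\leftarrow q-(2\Delta+W/2)\psi(p)$.
7. Apply $\operatorname{diag}(\frac12,2)$, written as six shears by (11).

In operations 1, 5 and 7, replace each linear function $ax$ by $am^3\psi(x/m^3)$. This changes nothing for $|x|\le m^3/2$. The stage is then an area-preserving composition of $O(m^2)$ gates.

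Let $(p,q)\in[-W,W]^2$, and suppose that $z=(p,q-p)\notin Z$. Lemma 6 gives a sign $\varsigma$ with $\varsigma q\ge-1$. Operation 3 adds $\varsigma(\Delta,\Delta)$ to $F^t(z)$.

The coordinates of $z,F(z),\dots,F^t(z)$ are bounded by $2t$. By (13), operation 4 therefore retraces this orbit backward, translated by $\varsigma(\Delta,\Delta)$. After operation 5 the point is $(p+\varsigma\Delta,\,q+2\varsigma\Delta)$, and both values of $\psi$ in operation 6 equal $\varsigma$. All coordinates stay $O(m^2)$, so operations 1, 5 and 7 act linearly. We obtain

$$T_W(p,q)=\Big(\frac{p+\varsigma(W+2)}2,\ 2q-\varsigma W\Big)\in[-W-2,W+2]^2. \tag{14}$$

At this point the Jacobians of operations 2 and 4 cancel, and those of operations 3 and 6 are the identity. Hence $DT_W(p,q)=\operatorname{diag}(\frac12,2)$.

Put $W_i=\bar r+1+2i$ and $\Omega=[-W_0,W_0]^2$. Let $f$ be the first coordinate of $T_{W_{m-1}}\circ\cdots\circ T_{W_0}$. By (14) and area preservation,

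$$\nabla f=2^{-m}e_1\ \text{ on }\Omega\setminus E,\qquad |E|\le2m(t+1)4^{-m^2}\le2^{-m^2}, \tag{15}$$

for some set $E\subset\Omega$. There are $O(m^3)$ gates, each moving a point by at most $\Lambda$. All orbits from $\Omega$, including those from $E$, therefore remain in $[-\Lambda^2,\Lambda^2]^2$.

#### 4) The gradient inside the cuts

We claim that

$$\int_\Omega\|\nabla f\|\le\Lambda^{O(m)}. \tag{16}$$

The exponent is of the order of the number of stages, which is much smaller than the number of gates. We bound variation by algebraic degree, in the spirit of [14].

Consider any initial point. In operation 4, the argument of either shear, minus $5i$, decreases by at least four from one step to the next. It thus lies in $(-\frac32,\frac32)$ at most once. By (13), apart from at most two steps, operation 4 consists of at most three orbit segments of $F^{-1}$, each recentered at one of the points $(\pm\Delta,\pm\Delta)$.

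By Lemma 6 *i)*, each stage consists of $O(1)$ runs, each repeating one affine map from a list of size $O(1)$, and $O(1)$ other shears. Record the positions, lengths and affine maps of the runs, and the polynomial piece used by each other shear. Over all $m$ stages there are $\Lambda^{O(m)}$ possible records.

Each record determines a polynomial $P$ of degree $\Lambda^{O(m)}$, since runs do not raise the degree. At every point with that record, $f=P$ and $\nabla f=\nabla P$.

On a line parallel to the $i$-th axis, $P$ is constant or has at most $\deg P$ intervals of monotonicity. Along that line,

$$\int|\partial_iP|\,\mathbf 1_{\{|P|\le\Lambda^2\}}\le2\Lambda^2\deg P.$$

Since $|f|\le\Lambda^2$ on $\Omega$, integrating over these lines and summing over records and axes proves (16).

#### 5) Conclusion of the proof

By (15), (16) and Hölder's inequality on $E$,

$$\int_\Omega\|\nabla f\|^s\le|\Omega|\,2^{-ms}+\Lambda^{O(m)}2^{-(1-s)m^2}\le(|\Omega|+1)2^{-ms}.$$

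The last step uses $s<1$ and $\Lambda^{O(m)}=2^{O(m\log m)}$.

By Fubini's theorem, some translation $\xi\in[0,1]^2$ satisfies

$$\int\|\nabla f(x+\xi)\|^s\,d\mu(x)\le(|\Omega|+1)2^{-ms}.$$

Prepend this translation, and replace every gate by the network from Lemma 5. By Lemma 3 with $A=\Lambda^3$, the Jacobian error on the support of $\mu$ is at most

$$e^{-\Lambda}(2\Lambda^3)^{O(m^3)}\le2^{-m}.$$

The resulting network has depth at most $m^{C_0}$, with $C_0$ absolute, and satisfies

$$\Big(\int\|\delta_0\|^s\,d\mu\Big)^{1/s}\le(|\Omega|+2)^{1/s}\,2^{-m}.$$

Take $m=\lfloor N^{1/C_0}\rfloor$ and pad with identity layers. The theorem follows with $\gamma=1/(2C_0)$. ∎
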